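# Distributional Sliced-Wasserstein: A Short Proof of Metricity and Topological Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional sliced-Wasserstein distance (DSW) of Nguyen, Ho, Pham and Bui is a metric, and it induces the same topology as the sliced, max-sliced and ordinary Wasserstein distances. The original proof takes its two substantial steps from other papers, where they rest on Fourier uniqueness and the theory of weak convergence. We replace both steps by one elementary argument. After Gaussian noise is added, the sliced distance controls the density and the $p$-th moment of a measure, and an explicit coupling turns this control into Wasserstein convergence. The argument covers every $p\ge1$, every admissible regularizing constant, and all measures with finite $p$-th moment. It needs no compactness, subsequences or weak convergence.

## 1 Introduction

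Sliced distances compare probability measures on $\mathbb R^d$ through their projections onto lines. The sliced-Wasserstein distance (SW) averages over directions, and the max-sliced distance (Max-SW) selects the best one. Nguyen, Ho, Pham and Bui [10] introduced DSW, which selects the best distribution of directions among those that are sufficiently spread out. Their main results, Theorems 1 and 2 of [10], say that DSW is a metric, is comparable to Max-SW, and induces the Wasserstein topology. The difficulty lies in passing from the projections back to the measures. For this they refer to Bonnotte [3] and to Bayraktar and Guo [1].

Earlier work makes this passage in two ways. The first goes through weak convergence. Nadjahi et al. [9] derive weak convergence from SW convergence, using characteristic functions and Gaussian convolution along subsequences. Bayraktar and Guo [1] reach Wasserstein convergence through uniform integrability, equicontinuity in the direction, Lévy's continuity theorem and Skorokhod's representation theorem. Kitagawa and Takatsu [7], and the short treatment of Peyré [11, Proposition 11.24], conclude with the characterization of Wasserstein convergence by weak convergence and a moment condition [12, Theorem 6.9].

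The second way bounds the Wasserstein distance by a power of a sliced distance. Such bounds hold under bounded support [3, 14] or higher moments [2, 8]. Among these works, Zighem's [14] is closest to ours: it blurs the measures and matches their common mass at a sequence of scales. Because of their extra hypotheses, these bounds do not directly give the theorems of [10].

**Our contributions.** We reprove both theorems in full, with two simplifications.

1. We go from SW convergence to Wasserstein convergence directly, using two short estimates and one coupling. Applied to a constant sequence, this also shows that DSW separates measures, so no separate injectivity argument is needed.
2. We observe that the hypothesis $C\ge1/d$ in [10, Theorem 2] holds for every admissible $C$, by the frame-potential inequality [4, 13]. One lower bound for DSW therefore serves both theorems.

The ingredients are classical. Gaussian smoothing underlies textbook proofs of the uniqueness theorem for characteristic functions. Horowitz and Karandikar [6] combined it with the common-mass coupling to study empirical measures; see also [5] and [12, Theorem 6.15]. Our passage to the limit is Scheffé's argument, and the moment identity that we use appears in [7, Lemma 2.3]. What we contribute is their combination, and we prove each in the form needed.

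**Organization.** Section 2 recalls the distances. Section 3 states the theorems and compares the proofs, and Section 4 concludes. Appendix A contains the complete proofs.

**Notation.** Throughout, $1\le p<\infty$, and $\mathcal P_p(\mathbb R^d)$ is the set of Borel probability measures with finite $p$-th moment. We write $\|x\|$ for the Euclidean norm and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for a random vector $X$. The uniform probability measure on the unit sphere $\mathbb S^{d-1}$ is $\sigma^{d-1}$.

## 2 Background

### 2.1 Wasserstein distance

For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, the distance $W_p(\mu,\nu)$ is the infimum of $\|U-V\|_p$ over all couplings, that is, over all pairs with $U\sim\mu$ and $V\sim\nu$. For random vectors, $W_p(X,X')$ means the distance between their laws. The only fact that we quote from optimal transport is that $W_p$ is a metric on $\mathcal P_p(\mathbb R^d)$ for every $d\ge1$ [12, Chapter 6].

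### 2.2 Sliced and max-sliced Wasserstein distances

For $X\sim\mu$, $X'\sim\nu$ and $\xi\in\mathbb R^d$, put
$$w_{\mu,\nu}(\xi):=W_p(\xi^\top X,\xi^\top X').$$
This function satisfies $w_{\mu,\nu}(r\xi)=r\,w_{\mu,\nu}(\xi)$ for $r\ge0$. It is continuous, because the triangle inequality gives
$$|w_{\mu,\nu}(\xi)-w_{\mu,\nu}(\xi')|\le\|\xi-\xi'\|\,(\|X\|_p+\|X'\|_p).$$
We may therefore define
$$\mathrm{SW}_p(\mu,\nu):=\|w_{\mu,\nu}\|_{L^p(\sigma^{d-1})},\qquad \mathrm{maxSW}_p(\mu,\nu):=\max_{\theta\in\mathbb S^{d-1}}w_{\mu,\nu}(\theta).$$
In [10] the law of $\theta^\top X$ is written as a Radon transform, $\mathcal RI_\mu(\cdot,\theta)$. We do not assume that $\mu$ has a density.

## 3 Distributional Sliced-Wasserstein Distance

### 3.1 Definition and metricity

Let $\mathbb M_C$ consist of the probability measures $\sigma$ on $\mathbb S^{d-1}$ such that $\mathbb E|\theta^\top\theta'|\le C$ for independent $\theta,\theta'\sim\sigma$. A constant $C>0$ is *admissible* when $\mathbb M_C\neq\emptyset$.

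**Definition 1** ([10]). For admissible $C$ and $\mu,\nu\in\mathcal P_p(\mathbb R^d)$,
$$\mathrm{DSW}_p(\mu,\nu;C):=\sup_{\sigma\in\mathbb M_C}\|w_{\mu,\nu}\|_{L^p(\sigma)}.$$

**Theorem 1.** *Let $p\ge1$ and let $C$ be admissible. Then $\mathrm{DSW}_p(\cdot,\cdot;C)$ is a metric on $\mathcal P_p(\mathbb R^d)$.*

Appendix A.1 deduces this from the next theorem, which relates DSW to the other three distances.

**Theorem 2.** *Let $p\ge1$ and let $C$ be admissible. Then $C\ge1/d$, and the following statements hold on $\mathcal P_p(\mathbb R^d)$.*

*(a)* $\mathrm{DSW}_p(\mu,\nu;C)\le\mathrm{maxSW}_p(\mu,\nu)\le W_p(\mu,\nu)$.

*(b)* $\mathrm{DSW}_p(\mu,\nu;C)\ge d^{-1/p}\,\mathrm{maxSW}_p(\mu,\nu)\ge d^{-1/p}\,\mathrm{SW}_p(\mu,\nu)$.

*(c) If one of $\mathrm{DSW}_p(\mu_n,\mu;C)$, $\mathrm{SW}_p(\mu_n,\mu)$, $\mathrm{maxSW}_p(\mu_n,\mu)$ and $W_p(\mu_n,\mu)$ tends to zero, then all four do.*

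Appendix A.2 proves Theorem 2 without using Theorem 1.

### 3.2 Comparison with the earlier proof

The idea behind part (c) is that $e^{-\|x\|^2/2}$ and $\|x\|^p$ are both averages of functions of a single projection of $x$. Since SW is itself an average over projections, it controls the integrals of both. The first function gives the density of a measure after Gaussian noise is added, and the second gives its moment. These are the only two quantities that enter our bound on the cost of the common-mass coupling.

The table shows what this replaces.

| Task | Proof in [10], with [1, 3] | Present proof |
|---|---|---|
| Pass from an average to every direction | Almost-everywhere convergence and equicontinuity | Not needed |
| Recover the limit from its projections | Lévy's continuity theorem | The cosine is Lipschitz |
| Control the tails | Uniform integrability from a net of directions | Minkowski's inequality |
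| Construct a coupling | Skorokhod's theorem | An explicit formula |
| Separate measures | Fourier uniqueness | Part (c) for a constant sequence |

**Remark.** The rate of convergence that the proof yields depends on the limit $\mu$, through one use of dominated convergence. Some such dependence is necessary. For integer $p$ and $d\ge2$, a bound on the $p$-th moments does not make $\mathrm{SW}_p$ and $W_p$ uniformly equivalent [8, Proposition 1.10].

## 4 Conclusion

Metricity and topological equivalence of DSW both follow from one implication: SW convergence forces Wasserstein convergence. Beyond the metric property of $W_p$, this implication needs only a Gaussian integral, Fubini's theorem, Minkowski's inequality and dominated convergence. The constraint defining DSW enters only through the fact that it admits the uniform measure on every orthonormal basis.

---

# Supplement

## A Proofs

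### A.1 Proof of Theorem 1

Symmetry, non-negativity and vanishing on the diagonal are inherited from $w_{\mu,\nu}$, and Theorem 2(a) gives finiteness. For the triangle inequality, take $L^p(\sigma)$ norms in $w_{\mu,\nu}\le w_{\mu,\rho}+w_{\rho,\nu}$, and then the supremum over $\sigma\in\mathbb M_C$. If $\mathrm{DSW}_p(\nu,\mu;C)=0$, then Theorem 2(c) with $\mu_n\equiv\nu$ gives $W_p(\nu,\mu)=0$, so $\nu=\mu$. ∎

### A.2 Proof of Theorem 2

Take $\sigma\in\mathbb M_C$ and independent $\theta,\theta'\sim\sigma$, with coordinates $\theta_i,\theta_i'$. Then
$$C\ge\mathbb E|\theta^\top\theta'|\ge\mathbb E(\theta^\top\theta')^2=\sum_{i,j}\big(\mathbb E[\theta_i\theta_j]\big)^2\ge\sum_i\big(\mathbb E[\theta_i^2]\big)^2\ge\frac1d,$$
where the last step is Cauchy–Schwarz with $\sum_i\mathbb E[\theta_i^2]=1$.

**(a)** An $L^p$ norm under a probability measure is at most the maximum, which gives the first inequality. For the second, project any coupling $(U,V)$ of $\mu$ and $\nu$ onto a unit vector $\theta$:
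$$w_{\mu,\nu}(\theta)\le\|\theta^\top(U-V)\|_p\le\|U-V\|_p.$$

**(b)** As in [10], extend a maximizer of $w_{\mu,\nu}$ on the sphere to an orthonormal basis. The uniform measure on this basis has $\mathbb E|\theta^\top\theta'|=1/d\le C$, so it lies in $\mathbb M_C$. It gives mass $1/d$ to the maximizer. Hence $\mathrm{DSW}_p^p\ge\mathrm{maxSW}_p^p/d\ge\mathrm{SW}_p^p/d$.

**(c)** By (a) and (b), it suffices to assume that $\varepsilon_n:=\mathrm{SW}_p(\mu_n,\mu)\to0$ and prove that $W_p(\mu_n,\mu)\to0$.

Write $w_n=w_{\mu_n,\mu}$. Let $X_n\sim\mu_n$ and $X\sim\mu$, and let $G$ be a standard Gaussian vector independent of them. Fix $s>0$, and let $f_n$ and $f$ be the densities of
$$Y_n=X_n+sG\qquad\text{and}\qquad Y=X+sG.$$

*Step 1: the densities converge.* We have $\mathbb E\cos(G^\top z)=e^{-\|z\|^2/2}$. Indeed, $G^\top z$ has the law of $\|z\|G_1$, and integration by parts shows that $h(t)=\mathbb E\cos(tG_1)$ solves $h'(t)=-t\,h(t)$ with $h(0)=1$. With $a=(2\pi s^2)^{-d/2}$, Fubini's theorem gives
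$$f(x)=a\,\mathbb E\,e^{-\|x-X\|^2/(2s^2)}=a\,\mathbb E\cos\frac{G^\top x-G^\top X}{s},$$
and likewise for $f_n$.

Condition on $G=\xi$. The function $t\mapsto\cos((\xi^\top x-t)/s)$ is $1/s$-Lipschitz. Its means at $\xi^\top X_n$ and $\xi^\top X$ thus differ by at most $\|U-V\|_p/s$ for every coupling $(U,V)$ of these two variables, and hence by at most $w_n(\xi)/s$. Since $G/\|G\|$ is uniform on the sphere and independent of $\|G\|$, homogeneity of $w_n$ gives, for every $x$,
$$|f_n(x)-f(x)|\le\frac as\,\mathbb E\,w_n(G)\le\frac as\,\|G\|_p\,\varepsilon_n\longrightarrow0.\tag{1}$$

*Step 2: the moments converge.* Fix a unit vector $\theta$, a coupling $(U,V)$ of $\theta^\top X_n$ and $\theta^\top X$, and an independent standard normal variable $N$. Then $U+sN$ and $V+sN$ have the laws of $\theta^\top Y_n$ and $\theta^\top Y$, and their $L^p$ norms differ by at most $\|U-V\|_p$. Therefore
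$$\big|\,\|\theta^\top Y_n\|_p-\|\theta^\top Y\|_p\,\big|\le w_n(\theta).$$
Rotation invariance gives $\int|\theta^\top y|^p\,d\sigma^{d-1}(\theta)=c^p\|y\|^p$ with $c=c(d,p)>0$. So the function $\theta\mapsto\|\theta^\top Y\|_p$ has norm $c\|Y\|_p$ in $L^p(\sigma^{d-1})$, and likewise for $Y_n$. Minkowski's inequality in that space yields
$$c\,\big|\,\|Y_n\|_p-\|Y\|_p\,\big|\le\varepsilon_n\longrightarrow0.\tag{2}$$

*Step 3: leave the common mass in place.* Put $m_n=\min(f_n,f)$, and couple the laws of $Y_n$ and $Y$ by
$$m_n(x)\,dx\,\delta_x(dy)+\frac{(f_n-m_n)(x)\,(f-m_n)(y)}{1-\int m_n}\,dx\,dy,$$
omitting the second term if $\int m_n=1$. The first term costs nothing. Applying $\|x-y\|^p\le2^{p-1}(\|x\|^p+\|y\|^p)$ to the second gives
$$W_p^p(Y_n,Y)\le2^{p-1}\Big(\|Y_n\|_p^p+\|Y\|_p^p-2\int\|x\|^p\,m_n(x)\,dx\Big).$$
We have $0\le m_n\le f$, and $m_n\to f$ pointwise by (1). By dominated convergence, the integral tends to $\|Y\|_p^p<\infty$. Together with (2), this shows that $W_p(Y_n,Y)\to0$.

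Finally, $W_p(X_n,Y_n)$ and $W_p(X,Y)$ are both at most $s\|G\|_p$, so the triangle inequality gives
$$\limsup_{n\to\infty}W_p(\mu_n,\mu)\le2s\|G\|_p.$$
Since $s>0$ was arbitrary, $W_p(\mu_n,\mu)\to0$. ∎
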